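# Sharp Time–Accuracy Trade-off for Group-Sparsity-Constrained Least Squares with Gaussian Matrices and Long Groups under Gap-ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—Thresholding methods for group-sparsity-constrained least squares guarantee stationarity, whereas the problem asks for a global minimizer. This paper determines how close to the minimum an efficient method can get on a typical Gaussian matrix when the observation is arbitrary. Let the matrix have $m$ rows and $N$ groups of $d$ columns, of which $s$ may be used, and put $\omega=\sqrt{sd/m}$. Assume that $Nd\ge 2m$, that $N$ and $d$ are polynomially bounded in $m$, that $d\ge\ln N$, and that $r_*=\min\{s,d,\omega^{-2}\}$ grows faster than $\log m$. An L-stationary point can then exceed the optimal residual by a factor $1+\Omega(\omega)$. For every $r\le r_*$, we give an algorithm that achieves the factor $1+O(\omega/\sqrt r)$ in $2^{O(r)}$ times polynomial time. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), this exponent is optimal up to a constant, and the polynomial-time threshold is $1+\Theta(\sqrt{sd/(m\log m)})$. The reduction behind the lower bound changes only the observation. It applies to every polynomial-time computable family of matrices with $Nd\ge2m$, $d\ge\ln N$, polynomially large $r_*$, and block restricted isometry constants within a factor $m^{o(1)}$ of the Gaussian rate. On such a family, hard thresholding achieves $1+\omega m^{o(1)}$, and $1+\omega m^{-\epsilon}$ is unattainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.**

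***Index Terms*—Group sparse, sparse optimization, L-stationarity, approximation algorithm, restricted isometry, computational complexity.**

## I. Introduction

Features often come in groups that should be kept or discarded together [1]. Given $A\in\mathbb R^{m\times n}$ with $N$ non-overlapping groups of $d$ columns, and $b\in\mathbb R^m$, the basic model is

$$\min_{x}\ \tfrac12\|Ax-b\|^2\quad\text{s.t.}\quad \|x\|_{2,0}\le s,\tag{1}$$

where $\|x\|_{2,0}$ counts the non-zero groups. Jiang, Huang, Chen and Zhu [2] rewrite the constraint with 0–1 group weights, prove strong duality, and design a homotopy thresholding method whose guarantee is L-stationarity in the sense of [3]. They test it on Gaussian matrices, and also on image and EEG data that are far from group sparse. For such data there is no sparse signal to recover, and the natural measure of quality is the ratio of the computed residual to the optimal one. Two lines of work bear on this ratio.

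The first gives upper bounds for well-conditioned matrices. Greedy methods approximate the optimal residual when the coherence is of order $1/s$ or smaller [4]–[6]. Thresholding methods are stable under the restricted isometry property (RIP) and its block version [7]–[9], and their analysis yields the ratio $1+O(\delta_{2s})$. It says nothing about **whether another method can do better.**

The second proves hardness. Sparse least squares is NP-hard [10], and it stays hard when extra columns are allowed [11] or the coherence is a small constant [12]. Lin, Mirrokni and Woodruff [13] recently showed, under the Small-Set Expansion Hypothesis, that the sparsity must grow almost linearly with the condition number. In these reductions the matrix encodes the hard instance. They do not determine **the attainable ratio on a given good matrix.**

We answer both questions for long groups. Put $\omega=\sqrt{sd/m}$ and $r_*=\min\{s,d,\omega^{-2}\}$. Unless stated otherwise, the following summary assumes $Nd\ge2m$, $d\ge\ln N$, and that $\omega$ is below a small constant.

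(i) On a Gaussian matrix, the worst ratio of an L-stationary point is $1+\Theta(\omega)$, for a suitable $L=1+O(\omega)$ (Theorem 1).

(ii) A spectral weighting algorithm achieves $1+O(\omega/\sqrt r)$ on a Gaussian matrix for **every** $b$, in $2^{5r}$ times polynomial time, for any $r\le r_*$ (Theorem 2). A version holds for all group sizes, including $d=1$.

(iii) For **every** matrix whose block RIP constants are within a factor $\Lambda$ of the Gaussian rate, bounded-degree Max-Cut on $k\le c\Lambda^{-6}r_*$ vertices can be encoded in $b$ alone, with relative gap $c\omega/(\Lambda\sqrt k)$ (Theorem 3).

(iv) For Gaussian matrices with $r_*/\log m\to\infty$, the two bounds meet under Gap-ETH. The ratio $1+\varepsilon$ costs time $2^{\Theta(sd/(m\varepsilon^2))}$ in the range of Corollary 2, and the polynomial-time threshold is $1+\Theta(\omega/\sqrt{\log m})$.

One fact explains both bounds. The observation selects a direction inside each group, and hence a matrix of couplings between groups. For Gaussian $A$, the squares of the leading $d$ singular values of this matrix sum to $O(\omega^2)$, whatever the directions. An adversary can therefore create about $r$ eigenvalues of size $\omega/\sqrt r$, and no more.

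Several tools are borrowed. Enumerating the few significant directions of a quadratic form goes back to [14]–[16], and the rounding is pipage rounding [17]. A trade-off of the same type is known for mean-field Ising models [18], where the interaction matrix is the input. Hardness for a matrix fixed in advance appears in coding theory [19], for specially built codes. Lemma 5 is a sampling argument in the spirit of [20]. The new ingredients are the uniform bound of Lemma 1, its use for problem (1), and the encoding of an instance in within-group directions.

Section II gives the preliminaries, and Section III treats L-stationary points. Sections IV and V present the algorithm and the reduction. Section VI combines them, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

We write $x_i\in\mathbb R^d$ and $A_i\in\mathbb R^{m\times d}$ for the $i$-th group, so $n=Nd$. The vector $x_S$ keeps the groups in $S$ and is zero elsewhere. The letters $c,C$ denote positive absolute constants. Further notation is in Table I.

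TABLE I: Notations

| Notation | Description |
|---|---|
| $\mathbb C_s$ | vectors with at most $s$ non-zero groups |
| $R(x)$, $R_*$ | $\lVert b-Ax\rVert$, and its minimum over $\mathbb C_s$ |
| $E$, $E_{ij}$ | $A^TA-I$, and its $d\times d$ blocks |
| $\delta_t$ | block RIP constant: the largest $\lVert E_{TT}\rVert$ over sets $T$ of at most $t$ groups |
| $\lVert B\rVert_{(D)}$ | Euclidean norm of the $D$ largest singular values of $B$ |

The norm $\|B\|_{(D)}$ equals the maximum of $\|BX\|_F$ over matrices $X$ with $D$ columns and $\|X\|\le1$.

A point $x\in\mathbb C_s$ has *ratio* $\rho$ if $R(x)\le\rho R_*$. It is a *least-squares point* if it minimizes $R$ on some set of $s$ groups. It is *L-stationary* [3] if it is a nearest point of $\mathbb C_s$ to $x+L^{-1}A^T(b-Ax)$.

Inputs are rational. A *Gaussian matrix* has independent $\mathcal N(0,1/m)$ entries, rounded to $\lceil5\log_2(mn)\rceil$ binary places.

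### B. Assumptions

We invoke the following assumptions where they are needed.

$(A_1)$ $n\ge 2m$ and $d\ge\ln N$.

$(A_2)$ For a given $\Lambda\ge1$, $\delta_t\le\Lambda\sqrt{td/m}$ for all $t\le3s$.

Randomized Gap-ETH [21], [22] asserts the following for some constants $c,C>0$. No randomized algorithm running in time $O(2^{cv})$ distinguishes satisfiable 3-CNF formulas with $v$ variables and at most $Cv$ clauses from those in which every assignment violates a fraction $c$ of the clauses.

### C. Known results

(F1) *Hanson–Wright inequality* [23]. Let $\zeta$ have independent standard normal or uniform $\pm1$ entries. For any square matrix $Q$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\zeta^TQ\zeta-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt t+\|Q\|t).$$

(F2) *Symmetrization and contraction* [24]. Let $i_1,\dots,i_q$ be independent random indices and let $\epsilon_t$ be independent uniform signs. For any bounded class of real functions $\phi$,
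$$\mathbb E\sup_\phi\Big|\sum_t\big(\phi(i_t)_+-\mathbb E\phi(i_t)_+\big)\Big|\le4\,\mathbb E\sup_\phi\Big|\sum_t\epsilon_t\phi(i_t)\Big|.$$

(F3) *Gap-Cut.* There are constants $\Delta\ge1$ and $\gamma\in(0,1)$ for which the following problem is NP-hard. The input is a graph on $k$ vertices with degrees at most $\Delta$, and a number $\tau\in[\gamma k,\Delta k]$. One must decide whether the maximum cut size $\mathrm{mc}$ is at least $\tau$ or at most $\tau-\gamma k$. Under randomized Gap-ETH, the problem has no randomized $O(2^{c_0k})$-time algorithm, for some $c_0>0$.

Fact (F3) follows from the PCP theorem [25], or from Gap-ETH, by the linear-size reductions of [26]. Taking two disjoint copies of the graph, we may assume that some maximum cut is a bisection.

## III. The Accuracy of L-Stationary Points

The first part of the next theorem is the standard thresholding argument, included as a baseline. The second part shows that it is tight on Gaussian matrices.

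*Theorem 1:*

(i) Let $\delta_{2s}\le\delta\le1/20$ with $\delta>0$, and let $L=1+\delta$. Every L-stationary point has ratio $1+14\delta$. Hard thresholding with least-squares refitting attains this ratio in polynomial time.

(ii) Let $A$ be Gaussian, assume $(A_1)$, and let $\omega\le c$. With probability $1-o(1)$ as $m\to\infty$, there are $b$ and $x$ such that $x$ is L-stationary for every $L\ge1$ and $R(x)\ge(1+\omega/2)R_*$.

## IV. The Spectral Weighting Framework

### A. Coupling matrices

For a set $T$ of groups and unit vectors $u_i\in\mathbb R^d$, the *coupling matrix* is $J=(u_i^TE_{ij}u_j)_{i,j\in T}$. The RIP constant bounds its largest singular value. We need to control many singular values at once.

*Definition 1 (**Spread matrix**):* $A$ is $(\nu,D)$-spread if every coupling matrix with $|T|\le2\nu^{-2}$ satisfies $\|J\|_{(D)}\le\nu\sqrt{|T|}$.

Every vector supported on $T$ is a combination of suitable $u_i$. A spread matrix therefore satisfies
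$$\delta_t\le\nu\sqrt t\qquad(t\le2\nu^{-2}).\tag{2}$$

*Lemma 1:* Let $D=\lceil d+\ln N\rceil$ and $\nu=C\sqrt{D/m}$. A Gaussian matrix is $(\nu,D)$-spread with probability $1-o(1)$ as $n\to\infty$.

In particular, under $(A_1)$ and $\omega\le c$, a Gaussian matrix satisfies $(A_2)$ with a constant $\Lambda$.

*Lemma 2:* Let $A$ be $(\nu,D)$-spread, let $J$ be a coupling matrix with $|T|\le2\nu^{-2}$, and let $\Pi=\operatorname{diag}(\pi_i)$ with $0\le\pi_i\le1$. Then $\|\Pi J\Pi\|_{(D)}\le13\nu(\sum_i\pi_i^2)^{1/2}$.

### B. Problem reformulation

Let $A$ be $(\nu,D)$-spread, and assume $\bar\omega:=\nu\sqrt s\le1/500$. Let $x^0$ be the least-squares point on a set $S_0$ of $s$ groups, with $R=R(x^0)>0$. The vector $g=A^T(b-Ax^0)$ vanishes on $S_0$.

Let $O$ consist of the $\lfloor\nu^{-2}\rfloor$ groups outside $S_0$ with the largest $\|g_i\|$, or of all of them if there are fewer. Put $T=S_0\cup O$. Choose $w_i\ge0$ and unit vectors $u_i$ with
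$$w_iu_i=-x_i^0\quad(i\in S_0),\qquad w_iu_i=g_i\quad(i\in O),$$
and let $J$ be their coupling matrix.

A weight $\xi_i=1$ removes a group of $S_0$ or inserts a group of $O$. The resulting point $x(\xi)$ is obtained by adding $\xi_iw_iu_i$ to the $i$-th group of $x^0$. We relax the weights to the polytope
$$\mathbb P=\Big\{\xi\in[0,1]^T:\ \sum_{i\in O}\xi_i\le\sum_{i\in S_0}\xi_i,\ \ \sum_{i\in T}w_i^2\xi_i\le6R^2\Big\}.$$

There are many more candidates than $s$, so we rescale the weak ones. On $S_0$, put $\tilde w_i=w_i$ and $\pi_i=1$. On $O$, put $\tilde w_i=\max\{w_i,R/\sqrt s\}$ and $\pi_i=w_i/\tilde w_i$. With $H=\Pi J\Pi$ and $y=(\tilde w_i\xi_i)_{i\in T}$, define
$$F(\xi)=R^2+\sum_{i\in S_0}w_i^2\xi_i-\sum_{i\in O}w_i^2\xi_i+y^THy.\tag{3}$$

*Lemma 3:*

(i) If $\xi$ is binary and satisfies the first constraint of $\mathbb P$, then $x(\xi)\in\mathbb C_s$ and $F(\xi)=R(x(\xi))^2$.

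(ii) $\|H\|_{(D)}\le23\bar\omega$, and $\|y\|^2\le7R^2$ on $\mathbb P$.

(iii) Some binary $\xi^*\in\mathbb P$ has $F(\xi^*)\le R_*^2+27\bar\omega^2R^2$.

*Lemma 4:* Any $\xi\in\mathbb P$ can be rounded in polynomial time to a binary $\hat\xi$ that satisfies the first constraint and has $F(\hat\xi)\le F(\xi)+9\nu R^2$.

### C. Algorithm description

Fix an integer $r$ with $1\le r\le\min\{s,D\}$, and put $\varepsilon_r=23\bar\omega/\sqrt r$. Let $-\mu_1,\dots,-\mu_p$ be the eigenvalues of $H$ below $-\varepsilon_r$, with orthonormal eigenvectors $v_j$. By Lemma 3(ii), $p<r$. For $a\in\mathbb Z^p$, put $\kappa_j=R\sqrt{\varepsilon_r/(r\mu_j)}$ and
$$F_a(\xi)=F(\xi)+\varepsilon_r\|y\|^2+\sum_{j\le p}\mu_j\big(\langle v_j,y\rangle-\kappa_ja_j\big)^2.\tag{4}$$
Each $F_a$ is a convex quadratic that majorizes $F$.

**Algorithm 1:** Spectral weighting for problem (1)

1. Choose any set $S_0$ of $s$ groups.
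2. Compute the least-squares point $x^0$ on $S_0$. Stop if $R(x^0)=0$.
3. For each $a\in\mathbb Z^p$ with $\|a\|_1\le3r$, minimize $F_a$ over $\mathbb P$.
4. Among these minimizers, take the one with the smallest $F$, and round it to $\hat\xi$ by Lemma 4.
5. Replace $S_0$ by a set of $s$ groups containing the support of $x(\hat\xi)$.
6. Repeat lines 2–5 for polynomially many rounds, as in Appendix A, and return the last least-squares point.

*Theorem 2:* Let $A$ be $(\nu,D)$-spread, let $\bar\omega=\nu\sqrt s\le1/500$, and let $1\le r\le\min\{s,D\}$. For every $b$, Algorithm 1 returns a point of $\mathbb C_s$ with ratio
$$1+C\big(\bar\omega/\sqrt r+\bar\omega^2\big).$$
Its running time is $2^{5r}$ times a polynomial in the input length.

Two special cases for Gaussian matrices are worth noting.

- Suppose $(A_1)$ holds, $\omega$ is a small constant, and $s,d\to\infty$. Taking $r=\lceil\omega^{-2}\rceil$ gives the ratio $1+O(\omega^2)$ in polynomial time, against $1+\Theta(\omega)$ for L-stationary points.
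- Suppose $d=1$ and $D\le s\le cm/D$. Taking $r=D$ gives $1+O(\sqrt{s/m}+s\ln N/m)$ in polynomial time. The leading term has no logarithm.

## V. A Lower Bound for Every Good Matrix

*Theorem 3:* There are an absolute constant $c>0$ and a randomized polynomial-time algorithm with the following property. Its input is $s$, $\Lambda$, any matrix $A$ satisfying $(A_1)$ and $(A_2)$, and a Gap-Cut instance with $k\le c\Lambda^{-6}r_*$ vertices. It outputs $b$ and $\Theta>0$ such that, with probability at least $0.9$,
$$\mathrm{mc}\ge\tau\ \Rightarrow\ R_*\le\Theta,\qquad \mathrm{mc}\le\tau-\gamma k\ \Rightarrow\ R_*\ge\Big(1+\frac{c\,\omega}{\Lambda\sqrt k}\Big)\Theta.$$

The observation is a sum of $2s$ nearly unit vectors from distinct groups, so the solver must omit half of them. Each vertex is represented by two clusters of about $s/k$ groups. We tilt the directions in the groups so that the couplings between clusters follow the graph Laplacian $W$. The strength of the coupling between groups $i$ and $j$ is proportional to
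$$M_{ij}=\|E_{ij}\|_F^2/d.$$
These numbers can be very uneven. The next lemma shows that random clusters average out the unevenness.

Let $T_1,T_2$ be disjoint sets of $kq$ groups each. Split each of them into $q$ strata of size $k$. Label every stratum by an independent uniform bijection onto the vertex set, and let $\ell(i)$ be the label of $i$. Let $\bar M$ be the mean of $M_{ij}$ over $T_1\times T_2$, and let $M^{aa'}$ be its mean over the pairs with labels $a,a'$. Define
$$B(y)=q^{-2}\sum_{i\in T_1,\,j\in T_2}W_{\ell(i)\ell(j)}M_{ij}\,y_iy_j.$$

*Lemma 5:* If $0\le M_{ij}\le M_+$, then with probability at least $0.95$,
$$\sum_{a,a'}|W_{aa'}|\,|M^{aa'}-\bar M|\le\frac{CkM_+}{\sqrt q},\qquad \max_{0\le y\le1}B(y)\le\bar M\,\mathrm{mc}+\frac{CkM_+}{\sqrt q}.$$

## VI. The Optimal Trade-off

A *family* assigns to every large $m$ the parameters $N,d,s,\Lambda$ and a matrix, all computable in time polynomial in $m$. In a *Gaussian family*, the matrix is sampled instead. An algorithm *achieves* a ratio if it does so for every $b$ with probability at least $0.9$. For a Gaussian family, this is required with probability at least $0.9$ over $A$.

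*Corollary 1:* Let a family satisfy $(A_1)$ and $(A_2)$, with $\Lambda=m^{o(1)}$ and $r_*\ge m^\beta$ for some $\beta>0$. Hard thresholding achieves the ratio $1+\omega m^{o(1)}$ in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves $1+\omega m^{-\epsilon}$ for any fixed $\epsilon>0$.

Assumption $(A_2)$ also covers joint sparsity across $d$ channels. If $A=\Phi\otimes I_d$ with $\Phi$ Gaussian and $\omega^2\ln N\le c$, then Lemma 1, applied to $\Phi$, gives $\Lambda=O(\sqrt{\ln N})$.

*Corollary 2:* Let a Gaussian family satisfy $(A_1)$ and $r_*/\log m\to\infty$. The upper bounds below are unconditional, and the lower bounds assume randomized Gap-ETH.

(i) For every fixed $a>0$, the ratio $1+a\omega/\sqrt{\log m}$ is achievable in polynomial time. No ratio $1+o(\omega/\sqrt{\log m})$ is.

(ii) Let $\varepsilon=\varepsilon(m)$ be computable in time polynomial in $m$, and put $r(m)=sd/(m\varepsilon^2)$. Suppose that $r/\log m\to\infty$, $r\le c\,r_*$ and $r(m+1)\le2r(m)$. Then the ratio $1+\varepsilon$ is achievable in time $2^{Cr}$ but not in time $2^{cr}$, up to factors polynomial in the input length.

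## VII. Conclusions

For Gaussian matrices with long groups, we have determined the cost of approaching the global minimum of (1), assuming Gap-ETH. Among polynomial-time methods, the excess residual of L-stationary points can be reduced by a factor of order $\sqrt{\log m}$, and by no more. Each further constant factor multiplies the exponent of the running time by a constant, within the stated range. When $r_*$ is polynomially large, hard thresholding is optimal up to a factor $m^{o(1)}$ in the excess on every computable family covered by Corollary 1, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The results concern least squares, equal group sizes and worst-case observations. Our lower bounds give nothing for bounded $d$ or for constant $sd/m$. Whether Theorem 2 is optimal in those two regimes remains open.

## Appendix A: Proof of Theorem 1

We first record an iteration principle. Suppose that one round maps every least-squares point $x$ to a least-squares point $x^+$ with
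$$R(x^+)^2\le R_*^2+\vartheta R(x)^2,\qquad0<\vartheta\le\tfrac12.\tag{5}$$
After $j$ rounds, $R^2\le(1+2\vartheta)R_*^2+2^{-j}\|b\|^2$. By Cramer's rule, every non-zero squared least-squares residual is at least $2^{-P}$, with $P$ polynomial in the input length. Hence polynomially many rounds give $R^2\le(1+3\vartheta)R_*^2$, including when $R_*=0$.

*Proof of (i):* Let $x\in\mathbb C_s$, let $g=A^T(b-Ax)$, and let $x^+$ be any nearest point of $\mathbb C_s$ to $x+g/L$. Then $x^+$ minimizes $-2\langle g,z-x\rangle+L\|z-x\|^2$ over $z\in\mathbb C_s$. For an optimal $x^*$ and $h=x^*-x$, the RIP gives
$$R(x^+)^2\le R(x)^2-2\langle g,h\rangle+L\|h\|^2=R_*^2+L\|h\|^2-\|Ah\|^2.$$
Since $\|Ah\|\le2R(x)$, the right side is at most $R_*^2+\frac{8\delta}{1-\delta}R(x)^2$. Thus (5) holds with $\vartheta=9\delta$, and refitting preserves it. For an L-stationary point, take $x^+=x$. Both claims follow from $\sqrt{1+27\delta}\le1+14\delta$. ∎

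*Proof of (ii):* Assumption $(A_1)$ forces $d\to\infty$ and $N\ge2s$. We first use the unrounded matrix. Fix disjoint sets $S_0,S_1$ of size $s$, and a vector $u$ with unit groups on $S_1$ and zeros elsewhere. Put $v=Au$, and let $x_i=A_i^Tv/\|A_i^Tv\|$ on $S_0$ and $x_i=0$ elsewhere.

Let $e$ be the minimum-norm vector with $A_i^Te=0$ on $S_0$ and $A_i^Te=u_i$ on $S_1$. Put $b=Ax+e$. By Lemma 1, $R(x)^2=\|e\|^2\le1.1s$.

The remaining groups are independent of $e$. Since $\Pr(\chi_d^2>10d)\le e^{-3d}$ and $N\le e^d$, they all satisfy $\|A_i^Te\|^2\le11\omega^2<1/2$ with probability $1-o(1)$. So $x$ is L-stationary for every $L\ge1$.

Next, $R(u)^2=R(x)^2-2s+\|v-Ax\|^2$, and $\|v\|^2$ has the law of $s\chi^2_m/m$. The component of $Ax$ along $v$ has length
$$\sum_{i\in S_0}\|A_i^Tv\|/\|v\|=(1+o(1))\,\omega\sqrt s.$$
Given $v$ and the vectors $A_i^Tv$, the squared norm of the orthogonal component has the law of $s\chi^2_{m-1}/m$. As $m^{-1/2}=o(\omega)$, with probability $1-o(1)$,
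$$R(u)^2=R(x)^2-(2+o(1))s\omega+O(s\omega^2)\le(1-\omega)R(x)^2.$$
This gives $R(x)\ge(1+\omega/2)R_*$. For the rounded matrix, keep $x$ and $u$ and recompute $e$. The perturbation is negligible in every estimate. ∎

## Appendix B: Proof of Lemma 1

*Proof:* Consider the unrounded matrix, and fix $T$ with $|T|=t$. For $u=(u_i)_{i\in T}$, let $U$ be the $n\times t$ matrix whose column $i$ carries $u_i$ in group $i$. Then $\|U\|=\max_i\|u_i\|$ and $J=U^TEU$. Hence $\|J\|_{(D)}$ is at most the supremum of the four-linear form
$$\Psi(U,U',X,Y)=\operatorname{tr}(X^TU^TEU'Y)$$
over $\|U\|,\|U'\|,\|X\|,\|Y\|_F\le1$, where $X,Y\in\mathbb R^{t\times D}$.

Take a $1/8$-net of each of these four unit balls, in its own norm. By multilinearity, the supremum is at most twice the maximum of $|\Psi|$ over the nets. Counting also the choices of $T$, there are at most $N^t17^{2td+2tD}\le e^{13tD}$ tuples.

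For a fixed tuple, $\Psi=\operatorname{tr}(EQ)$ with $Q=U'YX^TU^T$ and $\|Q\|_F\le1$. This is a centered Gaussian quadratic form with matrix $m^{-1}I_m\otimes Q$. By (F1),
$$|\Psi|\le C\big(\sqrt{tD/m}+tD/m\big)$$
except with probability $2e^{-14tD}$. A union bound over all tuples and all $t$ leaves a failure probability of at most $4e^{-D}$, which tends to $0$ as $n\to\infty$.

For $t\le2\nu^{-2}$ we have $tD/m\le1$, so the first term dominates. Finally, rounding changes $E$ by $O((mn)^{-3})$ in Frobenius norm with probability $1-o(1)$. The constant in $\nu$ absorbs this. ∎

## Appendix C: Proof of Lemma 2

*Proof:* Put $t=\sum_i\pi_i^2$. For $l\ge0$, let $T_l=\{i:2^{-l-1}<\pi_i\le2^{-l}\}$ and $t_l=|T_l|$. Then $\sum_l4^{-l}t_l\le4t$.

By Definition 1, the $(l,l')$ block of $\Pi J\Pi$ has squared $(D)$-norm at most $4^{-l-l'}\nu^2(t_l+t_{l'})$. The variational formula for $\|\cdot\|_{(D)}$ shows that its square is subadditive under vertical stacking. So the blocks with $l\ge l'$ in block column $l'$ have total squared norm at most
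$$\nu^24^{-l'}\Big(4t+\tfrac43\,4^{-l'}t_{l'}\Big)\le10\nu^24^{-l'}t.$$
Summing square roots over $l'$ bounds the block lower triangular part by $2\nu\sqrt{10t}$. The strictly upper part obeys the same bound by symmetry, and $4\sqrt{10}<13$. ∎

## Appendix D: Proof of Lemma 3

*Proof:* (i) The first constraint says that no more groups are inserted than removed. For $h=x(\xi)-x^0$,
$$R(x(\xi))^2=R^2-2\langle g,h\rangle+\|h\|^2+h^TEh.$$
For binary $\xi$ we have $\langle g,h\rangle=\sum_Ow_i^2\xi_i$, $\|h\|^2=\sum_Tw_i^2\xi_i$ and $h^TEh=y^THy$. This is (3).

(ii) By (2), $\delta_{|O|}\le1$. Together with the choice of $O$, this gives
$$\sum_{i\in O}w_i^2\le2R^2,\qquad\|g_i\|^2\le\frac{2R^2}{\lfloor\nu^{-2}\rfloor}\le4\nu^2R^2\quad(i\notin T).\tag{6}$$
On $O$ we have $\pi_i^2\le sw_i^2/R^2$, so $\sum_T\pi_i^2\le3s$. As $|T|\le2\nu^{-2}$, Lemma 2 gives $\|H\|_{(D)}\le13\sqrt3\,\bar\omega\le23\bar\omega$. On $\mathbb P$,
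$$\|y\|^2\le\sum_Tw_i^2\xi_i+\frac{R^2}s\sum_O\xi_i\le7R^2.$$

(iii) Let $x^*$ be optimal, with support in a set $S$ of $s$ groups. Put $h^*=x^*-x^0$ and $z=x^0+g$. Since $\|Ah^*\|\le2R$ and $\delta_{2s}\le\sqrt2\,\bar\omega$, we have $\|h^*\|\le2.1R$.

The normal equations on $S$ give $z_S-x^*=(Eh^*)_S$, which has norm at most $3\bar\omega R$. By (6), $\|z_{S\setminus T}\|\le2\bar\omega R$. Hence $x'=z_{S\cap T}$ satisfies $\|x'-x^*\|\le5\bar\omega R$. The optimal residual is orthogonal to the groups in $S$, so
$$R(x')^2=R_*^2+\|A(x'-x^*)\|^2\le R_*^2+27\bar\omega^2R^2.$$

Now $x'=x(\xi^*)$, where $\xi^*$ is the indicator of $(S_0\setminus S)\cup(S\cap O)$. The first constraint holds because $|S\cap O|\le|S_0\setminus S|$. The second holds because $\sum w_i^2\xi_i^*=\|x'-x^0\|^2\le(2.1+5\bar\omega)^2R^2\le6R^2$. ∎

## Appendix E: Proof of Lemma 4

*Proof:* Put $\tilde F(\xi)=F(\xi)+\sqrt2\,\nu\sum_iw_i^2\xi_i(1-\xi_i)$. It equals $F$ at binary points and is at most $F+9\nu R^2$ on $\mathbb P$.

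Along a direction $\xi'$ with at most two non-zero entries, the quadratic coefficient of $\tilde F$ is $v^TJv-\sqrt2\,\nu\|v\|^2$, where $v_i=w_i\xi_i'$. This is non-positive by (2), so $\tilde F$ is concave along such lines.

While two coordinates are fractional, move them along the line that preserves $\sum_O\xi_i-\sum_{S_0}\xi_i$. One endpoint of this line in the cube does not increase $\tilde F$ and has fewer fractional coordinates.

If a single fractional coordinate remains, the preserved difference is a negative non-integer. Both roundings of that coordinate then satisfy the first constraint, and one of them does not increase $\tilde F$. ∎

## Appendix F: Proof of Theorem 2

*Proof:* By Lemma 3(ii) and the Cauchy–Schwarz inequality, $\sum_j\mu_j\le23\bar\omega\sqrt r=r\varepsilon_r$. Let $y^*$ correspond to $\xi^*$, and obtain $a_j$ by rounding $\langle v_j,y^*\rangle/\kappa_j$ toward zero. Then
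$$\|a\|_1\le\|y^*\|\Big(\sum_j\kappa_j^{-2}\Big)^{1/2}\le\sqrt7\,r.$$
So this $a$ is examined in line 3. By (4),
$$F_a(\xi^*)\le F(\xi^*)+7\varepsilon_rR^2+\sum_j\mu_j\kappa_j^2\le F(\xi^*)+8\varepsilon_rR^2.$$
Since $F\le F_a$, the point selected in line 4 has $F\le F(\xi^*)+8\varepsilon_rR^2$ before rounding. Lemmas 3 and 4, with $\nu\le\bar\omega/\sqrt r$, now give
$$R(x^+)^2\le R_*^2+\big(27\bar\omega^2+193\,\bar\omega/\sqrt r\big)R^2.$$
Thus (5) holds with $\vartheta=200(\bar\omega^2+\bar\omega/\sqrt r)\le1/2$, and the iteration principle gives the ratio.

Each round solves at most $2^r\binom{4r}{r}\le2^{5r}$ convex quadratic programs. Least-squares points are computed exactly. Square roots and eigenvectors are used only to choose the next support. Computing them to polynomially many digits causes an error that fits in the slack between $193$ and $200$. ∎

## Appendix G: Proof of Lemma 5

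*Proof:* The Laplacian satisfies $\sum_{a'}|W_{aa'}|\le2\Delta$. It is positive semidefinite, so by the Cauchy–Schwarz inequality and convexity,
$$\alpha^TW\beta\le\mathrm{mc}\qquad(\alpha,\beta\in[0,1]^k).\tag{7}$$

For a fixed label, the $q$ groups of $T_1$ that carry it are independent, each uniform in its stratum. The same holds in $T_2$. So $M^{aa'}$ has mean $\bar M$ and depends on $2q$ independent indices, each of which changes it by at most $M_+/q$. Its variance is at most $M_+^2/q$ by the Efron–Stein inequality. Hence the first sum in the lemma has expectation at most $2\Delta kM_+/\sqrt q$.

For the second bound, put $\phi_a(i,y)=q^{-1}\sum_{j\in T_2}W_{a\ell(j)}M_{ij}y_j$. Maximizing over the coordinates in $T_1$ gives
$$\max B=\max_{y}\sum_a\frac1q\sum_{i\in T_1:\,\ell(i)=a}\phi_a(i,y)_+.$$
Condition on the labels of $T_2$. For each $a$, replace the inner average by the average over all of $T_1$. By (F2), the supremum of the error over $y$ has expectation at most
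$$\frac4{q^2}\sum_{j\in T_2}|W_{a\ell(j)}|\ \mathbb E\Big|\sum_t\epsilon_tM_{i_tj}\Big|\le\frac{8\Delta M_+}{\sqrt q}.$$

After this replacement, write each positive part as a maximum over a multiplier $\alpha_{ai}\in[0,1]$, and maximize over $y$. The expression becomes
$$\max_\alpha\sum_{a'}\frac1q\sum_{j\in T_2:\,\ell(j)=a'}\psi_{a'}(j,\alpha)_+,\qquad\psi_{a'}(j,\alpha)=\frac1{kq}\sum_{a}\sum_{i\in T_1}W_{aa'}M_{ij}\alpha_{ai}.$$
Replace each inner average by the average over all of $T_2$. By (F2), the expected uniform error is again at most $8\Delta M_+/\sqrt q$ per label. What remains is
$$\max_{\alpha,\beta}\ \frac1{(kq)^2}\sum_{i\in T_1,\,j\in T_2}M_{ij}\sum_{a,a'}W_{aa'}\alpha_{ai}\beta_{a'j},$$
with $\beta_{a'j}\in[0,1]$. By (7), this is at most $\bar M\,\mathrm{mc}$. Markov's inequality, applied to the sums of the errors, finishes the proof. ∎

## Appendix H: Proof of Theorem 3

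*Proof:* We will fix a small constant $\eta>0$, and then choose $c$ much smaller. The constants $C,c'$ depend on neither. The hypothesis on $k$ gives $\Lambda\omega\le\sqrt c$ and $s,d\ge1/c$. In particular, $\delta_{3s}\le1/10$ and $N\ge2s$. Put $q=\lfloor s/k\rfloor$, so that $q\ge s/(2k)\ge\Lambda^6/(2c)$.

*Step 1: Choosing the groups.* We have
$$\|A^TA\|_F^2\ge(\operatorname{tr}A^TA)^2/m\ge0.81n^2/m.$$
The diagonal blocks contribute at most $1.21n\le0.605n^2/m$. So the mean of $M_{ij}$ over pairs $i\ne j$ is at least $d/(5m)$.

The method of conditional expectations finds disjoint sets $T_1,T_2$ of size $kq$ with $\bar M\ge d/(5m)$. Extend their union to a set $T$ of $2s$ groups. Also,
$$M_{ij}\le\delta_2^2\le M_+:=2\Lambda^2d/m\le10\Lambda^2\bar M.$$

Label $T_1$ and $T_2$ at random, and assume the event of Lemma 5. Both of its error terms are at most $\eta k\bar M$. In particular,
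$$\sum_{a,a'}|W_{aa'}|M^{aa'}\le3\Delta k\bar M.\tag{8}$$

*Step 2: Choosing the directions.* Put
$$\delta'=\Lambda\sqrt{(\Delta+1)qd/m},\qquad\theta=\frac{\eta}{2\Delta\delta'},\qquad\Gamma=2\theta q^2k\bar M.$$
From $s/2\le kq\le s$ and the bounds on $\bar M$,
$$c'\eta\,\frac{s\omega}{\Lambda\sqrt k}\le\Gamma\le2\Lambda\omega s.\tag{9}$$

Define a block matrix $K$ on $T$ by
$$K_{ji}=-\theta\,W_{\ell(i)\ell(j)}E_{ji}\qquad(i\in T_1,\ j\in T_2),$$
with all other blocks zero. Its submatrix for labels $a,a'$ has norm at most $\theta|W_{aa'}|\delta_{2q}$. Hence $\|K\|\le2\Delta\theta\delta'=\eta$.

Draw $\zeta\in\{\pm1\}^{2sd}$ uniformly, and put $u=(I+K)\zeta/\sqrt d$. Outside $T_2$, the groups of $u$ have norm $1$. Each block row of $K$ has rank at most $d$ and norm at most $\eta$. So (F1) with $t=5d$, and a union bound over at most $N\le e^d$ groups, give
$$\big|\|u_j\|-1\big|\le C\eta\qquad(j\in T_2)\tag{10}$$
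except with probability $2e^{-4d}$. Set $\hat u_i=u_i/\|u_i\|$ and $b=A\hat u$.

*Step 3: The couplings.* Let $E^\circ$ be $E_{TT}$ with its diagonal blocks removed. For $y\in[0,2]^T$, put $Y=\operatorname{diag}(y)\otimes I_d$ and $Z(y)=u^TYE^\circ Yu$. Averaging over $\zeta$ gives
$$\bar Z(y):=\mathbb EZ(y)=-2\theta q^2B(y)+d^{-1}\operatorname{tr}(K^TYE^\circ YK).$$

Each block column of $K$ is supported on at most $(\Delta+1)q$ groups of $T_2$. On these groups, $YE^\circ Y$ has norm at most $8\delta'$. By (8) and $|W_{aa'}|\le\Delta$, the trace term is therefore bounded in absolute value by
$$8\delta'\theta^2\sum_{i\in T_1,\,j\in T_2}W_{\ell(i)\ell(j)}^2M_{ij}\le6\Delta\eta\Gamma.$$

For fixed $y$, $Z(y)$ is a quadratic form in $\zeta$. Its matrix has size $2sd$ and norm at most $C\Lambda\omega/d$. By (F1) with $t=5s$,
$$|Z(y)-\bar Z(y)|\le C\Lambda\omega s/\sqrt d\tag{11}$$
except with probability $2e^{-5s}$. Take a union bound over the $4^s$ vertices of $[0,2]^T$. Since $Z-\bar Z$ is affine in each $y_i$, (11) then holds on the whole cube. All the events assumed so far hold together with probability at least $0.9$.

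For $U\subseteq T$, apply these bounds with $y_i=\mathbf 1_U(i)/\|u_i\|$. By (8) and (10), $|B(y)-B(\mathbf 1_U)|\le C\eta k\bar M$. The diagonal blocks of $E$ contribute at most $2s\delta_1\le2\Lambda\omega\sqrt s$ to $\|A\hat u_U\|^2$. Thus, for every $U\subseteq T$,
$$\Big|\,\|A\hat u_U\|^2-|U|+\Gamma\frac{B(\mathbf 1_U)}{k\bar M}\Big|\le C\eta\Gamma+C\Lambda\omega s\big(d^{-1/2}+s^{-1/2}\big).\tag{12}$$

*Step 4: The optimal value.* Let $x$ be supported on any set $S$ of $s$ groups, not necessarily inside $T$. Put $U=T\setminus S$, so $|U|\ge s$. Write $\hat u-x=\hat u_U+h$ with $h$ supported on $S$. Then
$$\begin{aligned}R(x)^2&\ge\|A\hat u_U\|^2-2\delta_{3s}\|h\|\sqrt{|U|}+(1-\delta_{3s})\|h\|^2\\&\ge\|A\hat u_U\|^2-C\Lambda^2\omega^2s.\end{aligned}$$
Lemma 5 gives $B(\mathbf 1_U)\le\bar M(\mathrm{mc}+\eta k)$.

Conversely, take a maximum cut that is a bisection. Let $U$ consist of the groups of $T_1\cup T_2$ whose labels lie on one side, together with half of the remaining groups of $T$. Then $|U|=s$, and Lemma 5 gives $B(\mathbf 1_U)\ge\bar M(\mathrm{mc}-\eta k)$. The feasible point $x=\hat u_{T\setminus U}$ has $R(x)=\|A\hat u_U\|$.

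Combining both directions with (12), (9) and $k\le c\Lambda^{-6}r_*$,
$$\begin{aligned}\Big|R_*^2-s+\Gamma\frac{\mathrm{mc}}k\Big|&\le C\eta\Gamma+C\Lambda\omega s\big(d^{-1/2}+s^{-1/2}+\Lambda\omega\big)\\&\le C\big(\eta+\sqrt c/\eta\big)\Gamma.\end{aligned}$$
Choose $\eta$, and then $c$, so that the last expression is at most $\gamma\Gamma/4$.

*Step 5: The gap.* Put $\Theta^2=s-\Gamma(\tau/k-\gamma/4)$, which lies in $[s/2,s]$ by (9). If $\mathrm{mc}\ge\tau$, then $R_*^2\le\Theta^2$. If $\mathrm{mc}\le\tau-\gamma k$, then $R_*^2\ge\Theta^2+\gamma\Gamma/2$. The lower bound in (9) gives the stated relative gap.

The gap is at least $m^{-O(1)}$, and $R_*$ is 1-Lipschitz in $b$. Rounding $b$ and $\Theta$ to $O(\log m)$ binary places, with $\Theta$ slightly increased, therefore preserves the conclusion with a smaller $c$. ∎

## Appendix I: Proofs of Corollaries 1 and 2

An algorithm whose ratio is below the gap of Theorem 3 decides Gap-Cut: run it on $b$ and compare its residual with the two thresholds. The success probability exceeds $2/3$. This remains true for a Gaussian family, where we first sample $A$ and Lemma 1 supplies $(A_2)$ with a constant $\Lambda$.

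*Proof of Corollary 1:* We have $\delta_{2s}\le\sqrt2\,\Lambda\omega\to0$, so the upper bound is Theorem 1(i). For the lower bound, take an instance on $k$ vertices, and put $m=\lceil k^{1/\epsilon'}\rceil$ with $\epsilon'=\min\{\epsilon,\beta/2\}$. For large $k$, Theorem 3 applies with gap at least $\omega m^{-\epsilon/2-o(1)}>\omega m^{-\epsilon}$. A polynomial-time algorithm would thus place Gap-Cut in BPP. ∎

*Proof of Corollary 2:* Under $(A_1)$, Lemma 1 gives $d\le D\le3d$ and $\bar\omega\le C\omega$. So for every integer $r'\le r_*$, Theorem 2 gives the ratio $1+C\omega/\sqrt{r'}$. Taking $r'=\lceil C^2a^{-2}\log m\rceil$ proves the upper bound in (i). Taking $r'=\lceil C^2r\rceil$ proves it in (ii).

For the lower bound in (i), fix $\alpha>0$. Given an instance on $k$ vertices, take $m=\lceil2^{\alpha k}\rceil$. Then $k=o(r_*)$, and the gap of Theorem 3 is at least a constant times $\omega\sqrt{\alpha/\log m}$. For large $k$, this exceeds any excess that is $o(\omega/\sqrt{\log m})$. A polynomial-time algorithm would solve Gap-Cut in time $2^{O(\alpha)k}$, which contradicts (F3) for small $\alpha$.

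For the lower bound in (ii), the gap of Theorem 3 exceeds $\varepsilon$ whenever $k<c_1r(m)$, for an absolute constant $c_1\le1$. Given $k$, take the least $m$ with this property. Then $r(m)\le2k/c_1$ and $m=2^{o(k)}$, and $k\le r(m)\le c\,r_*$ lies in the range of Theorem 3. An algorithm running in $2^{cr}$ times polynomial time would solve Gap-Cut in time $2^{(2c/c_1+o(1))k}$. This contradicts (F3) for small $c$. ∎
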